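\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\title{\textbf{The Impossibility of Collusion-Proof Learning\\ in Decentralized Matching Markets}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider decentralized matching markets in which players learn their preferences from bandit feedback, and we ask whether any algorithm is worth following when players can deviate together. Take any market with $N\ge4$ players and more than $N$ arms in which each player is ranked first by some arm. We prove that for every algorithm and every horizon $T$ there is an instance, from a fixed finite list, on which a coalition of at most two players can raise the expected reward of each member by $\Omega(T)$. Nothing is assumed about the algorithm's regret or about the matching it aims for. For unrestricted coalitions, the same holds in all but an exponentially small fraction of markets, balanced ones included. The obstruction is that a rejected player learns nothing, so colluders can hide from everyone which arm needs defending. In contrast, the gain from deviating can be held to $O(\log T)$ in every market if players know their own preferences, if a platform enforces the first $O(\log T)$ rounds, or if only one player deviates.
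\end{abstract}

\section{Introduction}

In a market without a clearinghouse, a learning algorithm is only a recommendation. Nobody can be made to explore an arm, or to leave it free for someone else. This raises a question that comes before any regret bound: \emph{is there a way of learning that self-interested participants have no reason to abandon?}

We study this question in the bandit model of matching markets \citep{das05,liu20}. Players repeatedly attempt arms whose mean rewards they do not know. An arm attempted by several players accepts the one it ranks highest, and the others receive neither reward nor information. \citet{liu21} gave the first decentralized algorithm with polylogarithmic stable regret under arbitrary preferences. They showed that a deviating player gains little against it when the arms share one ranking, but can gain linearly otherwise. They closed by asking whether this weakness belongs to their algorithm or to decentralization itself.

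Logarithmic regret against the player-optimal stable matching has since been achieved \citep{zhang22,kong23}, and \citet{kong24} combined it with a guarantee against misreports by one player. These results might suggest that better design removes the incentive problem. We show that it cannot, once two players may act together.

Say that a player \emph{owns} an arm if the arm ranks that player first. The \emph{gain} of a coalition is the smallest increase in expected total reward among its members, so every member must profit without side payments.

\begin{theorem}[Informal main results]
Consider markets with $N$ players, $L\ge N$ arms and horizon $T$.
\begin{enumerate}
\item Suppose that $L>N\ge4$ and every player owns an arm. Against every algorithm, some coalition of at most two players gains $\Omega(T)$ on an instance with constant reward gaps (Theorem~\ref{thm:pairs}).
\item For every $L\ge N$, all but an $e^{-\Omega(N)}$ fraction of the markets have the same property for coalitions of unrestricted size (Theorem~\ref{thm:all}).
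\item The gain of every coalition can be held to $O(\log T)$ if players know their own preferences, if a platform enforces $O(\log T)$ rounds of exploration, or if every player owns exactly one arm (Theorem~\ref{thm:ttc}).
\item The gain of a single player can be held to $O(\log T)$ in every market, and the matching rules for which this is possible have an exact characterization (Theorem~\ref{thm:single}).
\end{enumerate}
\end{theorem}

Part 1 is our main result. It covers algorithms that aim for a stable matching, an efficient matching, a lottery, or nothing in particular. It holds even if rewards are noiseless and players can talk freely. Parts 3 and 4 show that learning, decentralization and a second deviator are each needed for the impossibility. Parts 1 and 3 also settle every market with $N\ge4$ in which each player owns an arm: collusion can be deterred exactly when there is no spare arm.

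The argument rests on one observation. The only way to keep a deviator away from an arm is for someone to occupy it, so the compliant players must know which arms to defend. This depends on their own preferences, which they learn only by winning. Two colluders can take turns blocking one arm while the other raids the rest, and the defenders never find out where to stand. Most of the proof goes into showing that every algorithm that resists simpler deviations is open to this one.

Section~\ref{sec:setting} defines the model. Section~\ref{sec:alg} presents an algorithm that deters all coalitions when exploration is protected, and shows how it fails otherwise. Sections~\ref{sec:all} and~\ref{sec:pairs} prove the impossibility for arbitrary coalitions and for pairs. Section~\ref{sec:single} treats a single deviator. Related work and a discussion follow in Sections~\ref{sec:related} and~\ref{sec:discussion}.

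\section{Problem Setting}\label{sec:setting}

A \emph{market} consists of players $p_1,\dots,p_N$, a set of $L\ge N$ arms, and a strict ranking of the players for each arm. The market is commonly known. The \emph{type} of $p_i$ is a vector $\mu_i\in(0,1]^L$ of distinct mean rewards, and the arm with the largest mean is $p_i$'s \emph{favorite}. An \emph{instance} is a profile $\mu=(\mu_1,\dots,\mu_N)$. It is \emph{$\Delta$-separated} if all means are at least $\Delta$ and any two means of one player differ by at least $\Delta$.

In each of $T$ rounds, the players simultaneously attempt one arm each or abstain. Each attempted arm is \emph{won} by the highest-ranked player attempting it. When $p_i$ wins arm $x$, they receive an independent reward with law $P_{\mu_i(x)}$. Here $(P_v)$ is any fixed family of $1$-sub-Gaussian laws such that $P_v$ has mean $v$. Unit Gaussians and point masses are both allowed. A player who wins nothing receives zero.

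\paragraph{Information.} As in \citet{liu21}, everyone sees the winner of each arm after each round, and rewards are private. A \emph{protocol} $\Pi$ gives each player a randomized strategy, which may depend on the market and on $T$ but not on $\mu$. Our algorithms use nothing more. Our impossibility results also allow the protocol to use messages, shared randomness and a public record of all past attempts.

\paragraph{Deviations.} A coalition $S$ may replace its members' strategies by a joint strategy $\sigma$. This strategy may depend on $\mu$ and may use random bits hidden from the other players, whom we call \emph{outsiders}. Writing $U_i$ for the expected total reward of $p_i$, we define
\[
G_k(\Pi,\mu)=\sup_{1\le|S|\le k}\ \sup_\sigma\ \min_{p_i\in S}\big(U_i(\sigma,\Pi_{-S})-U_i(\Pi)\big).
\]
The incentive results of \citet{liu21} concern $G_1$. A bound on $G_N$ makes $\Pi$ an approximate strong equilibrium \citep{aumann59}.

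\begin{definition}[Vulnerable market]
A market is \emph{$k$-vulnerable} if there are a constant $c>0$ and a finite set $\mathcal I$ of instances such that
\[
\max_{\mu\in\mathcal I}G_k(\Pi,\mu)\ge cT\qquad\text{for every $T\ge1$ and every protocol $\Pi$.}
\]
\end{definition}

The set $\mathcal I$ is chosen before the protocol and the horizon. In particular, its instances are $\Delta$-separated for a constant $\Delta$ that the protocol may know.

\section{Algorithm: Guarded Top Trading Cycles}\label{sec:alg}

We first explain why a protocol that resists collusion should not aim for the player-optimal stable matching. The preferences below follow the familiar ``interrupter'' pattern \citep{ergin02,kesten10}.

\begin{example}[Stability invites collusion]\label{ex:stable}
There are four players and five arms $a,a',b,h_3,h_4$. Both $a$ and $a'$ have the ranking $p_1\succ p_3\succ p_4\succ p_2$. Players $p_2,p_3,p_4$ own $b,h_3,h_4$, respectively. The players' preferences begin as follows:
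\[
p_1: b\succ a,\qquad p_2: a\succ b,\qquad p_3: a\succ h_3,\qquad p_4: h_4.
\]
The player-optimal stable matching gives $b$ to $p_2$ and $h_3$ to $p_3$. Suppose a protocol always converges to the player-optimal stable matching. If $p_3$ acts as though $h_3$ were their favorite, then $p_2$ gets $a$ and $p_3$ still gets $h_3$. If $p_2$ acts as though $a'$ were their favorite, then $p_3$ gets $a$. By choosing the second plan with a small constant probability and the first otherwise, both players gain $\Omega(T)$.
\end{example}

The natural repair is to let $p_1$ and $p_2$ exchange the arms they own. This is what the \emph{top trading cycles} (TTC) rule does \citep{shapley74,abdul03}. Each remaining player points to their best remaining arm, and each remaining arm points to its highest-ranked remaining player. The players on some cycle receive the arms they point to, the cycle is removed, and the process repeats. A cycle persists until it is removed, and the resulting cycles do not depend on the order of removal. We call the arm that points to $p_i$ on $p_i$'s cycle the \emph{post} of $p_i$.

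Algorithm~\ref{alg:ttc} learns this matching and enforces it by the threat of retreating to the posts. Its parameters are
\begin{equation}\label{eq:param}
n=\lceil 8\Delta^{-2}\log(2NLT)\rceil,\qquad B=L\lceil\log_2L\rceil,\qquad K=\lceil L\log(NBT)\rceil .
\end{equation}
A ranking of the arms is encoded in $B$ bits, and invalid strings are read as a fixed ranking. A player's \emph{empirical ranking} orders the arms by the averages of that player's first $n$ rewards from them. Each average has error at least $\Delta/2$ with probability at most $2e^{-n\Delta^2/8}$. Hence, on a $\Delta$-separated instance, some empirical ranking is wrong with probability at most $1/T$.

\begin{algorithm}[t]
\caption{Guarded TTC}\label{alg:ttc}
\begin{enumerate}
\item \emph{Explore.} In rounds $t=1,\dots,nL$, player $p_i$ attempts arm number $(i+t)\bmod L$.
\item \emph{Announce.} The players send their empirical rankings in turn, using $K$ rounds per bit while the others abstain. To send $1$, attempt a fresh uniformly random arm in each round. To send $0$, abstain. A bit is read as $1$ if the sender wins at least once.
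\item \emph{Trade.} Each player attempts their TTC arm for the announced rankings. This stage ends after the first round whose observed matching is not the TTC matching.
\item \emph{Guard.} Each player attempts their post in all remaining rounds.
\end{enumerate}
\end{algorithm}

\begin{theorem}[Deterrence of all coalitions]\label{thm:ttc}
Let $\mu$ be $\Delta$-separated, and let $H=nL+NBK$. Algorithm~\ref{alg:ttc} satisfies $G_N\le H+5$ in each of the following cases.
\begin{enumerate}
\item[(a)] Players know their own rankings, and they skip stage 1.
\item[(b)] A platform enforces the $nL$ rounds of stage 1.
\item[(c)] Every player owns exactly one arm. Nothing is enforced, but if an observed matching in stage 1 departs from the schedule, each player attempts the arm they own from then on.
\end{enumerate}
When all players comply, each has regret at most $H+2$ relative to their TTC arm.
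\end{theorem}

\begin{proof}
We may assume $T>H$. At most $L-1$ arms are attempted by players other than a given sender. A compliant sender of a $1$ therefore wins with probability at least $1/L$ in each round, whatever the others do. Such a bit is misread with probability at most $e^{-K/L}\le1/(NBT)$, and a $0$ is never misread. So outside an event of probability $2/T$, every ranking read from a compliant player is their true ranking. This event changes expected rewards by at most $2$. Let $v_i$ be $p_i$'s mean for their true TTC arm. Under full compliance we obtain $U_i\ge(T-H)v_i-2$.

Fix a coalition $S$. Run TTC on the true rankings, removing cycles that contain no member of $S$ for as long as possible. Let $A$ be the set of removed arms. These cycles form whatever $S$ announces. Each arm of $A$ is thus assigned to an outsider, and is the post of an outsider whom it ranks above all of $S$. The next cycle of the true run contains some $p_d\in S$, and so
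\[
v_d=\max_{x\notin A}\mu_d(x).
\]
Outside the failure event, $p_d$ wins no arm of $A$ in stage 3, except possibly in its last round, and none in stage 4. Hence $U_d\le H+1+(T-H)v_d+2$ under any deviation.

In case (c) we must also consider a departure during stage 1. By induction, the arms remaining at any point of TTC are exactly those owned by the remaining players. So every arm of $A$ is owned by an outsider, who occupies it after the departure. The same bound on $U_d$ follows.
\end{proof}

Without protected exploration, TTC cannot be defended in the market of Example~\ref{ex:stable}.

\begin{example}[Jamming]\label{ex:jam}
Let $p_1$ have favorite $b$. Consider two types of $p_2$ that differ only in the mean of $a$, one with favorite $a$ and one with favorite $a'$. In both cases TTC gives $p_2$ their favorite.

In each round, $p_3$ and $p_4$ toss a secret coin to decide who attempts $a$ and who attempts $a'$. Then $p_2$ never wins $a$, so play has the same law in both cases. Only $p_1$ outranks the colluders at these two arms. One of them, say $x$, is therefore left to the colluders in at least half of the rounds in expectation. Take the case in which $x$ is $p_2$'s favorite, and let the colluders value $x$ at $1$ and all other arms near $0$. Against any protocol that converges to TTC, each colluder gains nearly $T/4$.
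\end{example}

The two examples leave room for compromises. A protocol could trade only part of the time, or buy off potential colluders with a share of the arms they want. The next two sections exclude all such possibilities.

\section{Arbitrary Coalitions}\label{sec:all}

We begin with coalitions of any size. The proof is short, and it introduces the tools needed for pairs.

\begin{assumption}\label{as:pattern}
We have $N\ge4$, and there is an arm whose owner owns a second arm and whose last-ranked player owns an arm.
\end{assumption}

\begin{theorem}[Impossibility for arbitrary coalitions]\label{thm:all}
Every market that satisfies Assumption~\ref{as:pattern} is $N$-vulnerable. If the arms' rankings are independent and uniformly random, the assumption holds with probability $1-e^{-\Omega(N)}$, uniformly over $L\ge N$.
\end{theorem}

The probability estimate is proved in Appendix~\ref{app:random}.

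\paragraph{The limit rule.} Suppose a market is not $k$-vulnerable. From now until the end of Section~\ref{sec:pairs}, all types have rational entries. Enumerate the instances. For each $m$ there are a horizon $T_m$ and a protocol $\Pi_m$ with $G_k\le T_m/m$ on the first $m$ instances. Thus
\begin{equation}\label{eq:seq}
G_k(\Pi_m,\mu)/T_m\to0\qquad\text{for every }\mu .
\end{equation}
We take all limits in $m$ along one nonprincipal ultrafilter, so that bounded sequences have limits and limits are linear. The \emph{frequency} of an event is the limit of the expected fraction of the $T_m$ rounds in which it occurs.

Let $f_{ix}(\mu)$ be the frequency with which $p_i$ wins $x$ when everyone complies. The rows and columns of $f(\mu)$ sum to at most $1$. Put $u_i(\mu)=\mu_i\cdot f_i(\mu)$, and call $D_i=\max_x\mu_i(x)-u_i(\mu)$ the \emph{deficit} of $p_i$. If $p_i$'s favorite $x$ is better than their second choice by at least $\gamma$, then
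\begin{equation}\label{eq:deficit}
D_i\ge\gamma\,(1-f_{ix}).
\end{equation}

A strategy of $S$ is \emph{blind} if it ignores the members' actual rewards. The law of the attempts and winners then depends on the instance only through $\mu_{-S}$. An \emph{option} of $S$ at $\mu_{-S}$ is a matrix of winning frequencies produced by a sequence of blind strategies. A player is \emph{content} if they own their favorite.

\begin{lemma}[Options]\label{lem:options}
Let $|S|\le k$.
\begin{enumerate}
\item[(i)] The options of $S$ at $\mu_{-S}$ form a convex set that contains $f(\mu_S',\mu_{-S})$ for every $\mu'_S$.
\item[(ii)] No option $z$ satisfies $\mu_i\cdot z_i>u_i(\mu)$ for all $p_i\in S$.
\item[(iii)] If $p_i$ owns $x$, then $u_i(\mu)\ge\mu_i(x)$. A content player wins their favorite with frequency $1$.
\end{enumerate}
\end{lemma}

\begin{proof}
The members can \emph{mimic} $\mu'_S$ by running the protocol on simulated rewards with means $\mu'_S$. They can also choose between two strategies by an initial coin toss. This proves (i). Part (ii) follows from \eqref{eq:seq}. For (iii), apply (ii) to the strategy that always attempts $x$.
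\end{proof}

An arm $y$ is \emph{withheld} from $S$ at $\mu_{-S}$ if for every $\delta>0$ there is $\mu_S$ with $\mu_i(y)=1$ and $u_i(\mu)\le\delta$ for all $p_i\in S$. For example, the favorite of a content outsider is withheld, by Lemma~\ref{lem:options}(iii).

A \emph{stationary} strategy of $S$ sends no messages, and in each round it draws the members' attempts secretly and independently from one joint distribution. It is blind. It \emph{probes} $y$ if each member has positive probability of being the only member who attempts $y$.

\begin{lemma}[Withheld arms must be guarded]\label{lem:guard}
Let $|S|\le k$, and let $y$ be withheld from $S$. Under any stationary strategy that probes $y$, some outsider attempts $y$ with frequency $1$.
\end{lemma}

\begin{proof}
Let $v$ be the frequency with which no outsider attempts $y$. It does not depend on $\mu_S$. Let $q_i>0$ be the probability that $p_i$ is the only member attempting $y$. The coalition's current draw is independent of the outsiders' current attempts, so $p_i$ wins $y$ with frequency at least $q_iv$. If $v>0$, take $\delta<\min_iq_iv$ in the definition of a withheld arm. This contradicts Lemma~\ref{lem:options}(ii).
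\end{proof}

\paragraph{The traders.} Under Assumption~\ref{as:pattern} we may label the market so that $p_1$ owns $a$ and $a'$, arm $a$ ranks $p_2$ last, and $p_2$ owns $b$. We call $p_1$ and $p_2$ the \emph{traders}. For $\alpha\in\{a,a'\}$, an \emph{$\alpha$-pair} is a pair $(\mu_1,\mu_2)$ in which $p_1$ has favorite $b$ and $p_2$ has favorite $\alpha$. Each trader then owns the other's favorite. A profile $(\mu_3,\dots,\mu_N)$ \emph{permits the $\alpha$-trade} if, for every $\alpha$-pair, both traders win their favorites with frequency $1$.

For each $\alpha$ and each rational $\delta\in(0,1/4)$, fix a \emph{$\delta$-flat} type for each trader. It has mean $1$ for that trader's favorite, $1-\delta$ for the other trader's favorite, and less than $\delta$ elsewhere. A $\delta$-flat trader $p_i$ has $1-\delta\le u_i\le f_{i\alpha}+f_{ib}+\delta$ by Lemma~\ref{lem:options}(iii). So, whatever the other types are,
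\begin{equation}\label{eq:flat}
f_{i\alpha}+f_{ib}\ge1-2\delta .
\end{equation}
The next lemma adapts to lotteries an argument used to characterize TTC \citep{ma94,svensson99}.

\begin{lemma}[Flat types suffice]\label{lem:flat}
Fix $\alpha$ and $(\mu_3,\dots,\mu_N)$. Suppose that for every $\delta$, when both traders are $\delta$-flat, one of them wins their favorite with frequency at least $1-2\delta$. Then $(\mu_3,\dots,\mu_N)$ permits the $\alpha$-trade.
\end{lemma}

\begin{proof}
Suppose one trader wins their favorite with frequency at least $1-\eta$ and the other is $\delta$-flat. By \eqref{eq:flat}, the other wins their own favorite with frequency at least $1-\eta-2\delta$. In particular, when both are $\delta$-flat, both frequencies are at least $1-4\delta$.

Fix an $\alpha$-pair, and let $\gamma$ be the smaller of its two gaps between first and second choice. Let $p_i$ be either trader and $p_{i'}$ the other. Starting from the flat pair, give $p_{i'}$ the type $\mu_{i'}$. They can mimic the flat type, so their deficit is at most $4\delta$. By \eqref{eq:deficit}, they win their favorite with frequency at least $1-4\delta/\gamma$. The flat trader $p_i$ therefore wins theirs with frequency at least $1-4\delta/\gamma-2\delta$. Now give $p_i$ the type $\mu_i$. Mimicry again gives $D_i\le4\delta/\gamma+2\delta$. This last instance does not depend on $\delta$, so $D_i=0$.
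\end{proof}

The following lemma is the only step that uses the players' ignorance of their own types.

\begin{lemma}[Jamming]\label{lem:jam}
Let $S\subseteq\{p_3,\dots,p_N\}$ with $2\le|S|\le k$, and fix the types of all outsiders other than the traders. Let $Z$ be a set of $N-|S|-2$ arms other than $a,a',b$. Then for some $\alpha$ and some $\alpha$-pair, some arm of $\{\alpha,b\}\cup Z$ is not withheld from $S$.
\end{lemma}

\begin{proof}
Suppose otherwise. Take an $a$-pair $(\mu_1,\mu_2)$ in which $a'$ is $p_2$'s second choice. Lower the single entry $\mu_2(a)$ to obtain an $a'$-pair $(\mu_1,\mu'_2)$. Put $X=\{a,a',b\}\cup Z$.

In each round, the coalition draws two distinct members uniformly at random. The first attempts $a$, the second attempts a uniformly random arm of $X\setminus\{a\}$, and any others abstain. This stationary strategy probes every arm of $X$. Since $a$ ranks $p_2$ last, $p_2$ never wins $a$. Play therefore has the same law under $\mu_2$ and $\mu_2'$.

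Apply Lemma~\ref{lem:guard} to $a'$ under $\mu'_2$, and to the other arms of $X$ under $\mu_2$. Under the common law, every arm of $X$ is attempted by an outsider with frequency $1$. But there are only $N-|S|=|X|-1$ outsiders.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Suppose the market is not $N$-vulnerable, and let $S=\{p_3,\dots,p_N\}$. Fix $\alpha$ and $y\in\{\alpha,b\}$, and give the members of $S$ any types with $\mu_j(y)=1$. We claim that this profile permits the $\alpha$-trade.

Let both traders be $\delta$-flat, and suppose $w=\min\{f_{1\alpha},f_{2b}\}>0$. Each $p_j\in S$ then has $f_{jy}\le1-w$, so $u_j<1$. Modify $f$ in two steps. First move mass $w$ from each of the entries $(1,\alpha),(2,b)$ to $(1,b),(2,\alpha)$, respectively. Each trader gains $\delta w$. Next choose $0<\epsilon<\delta w/N$ and take mass $(N-2)\epsilon$ of $y$ from the trader whose favorite it is. For each $p_j\in S$, replace the row $f_j$ by $(1-\epsilon)f_j+\epsilon e_y$, where $e_y$ is the unit vector at $y$.

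Every player is now strictly better off, and rows and columns still sum to at most $1$. By the Birkhoff--von Neumann theorem, the new matrix is a mixture of partial matchings. It is therefore an option of the coalition of all players, contradicting Lemma~\ref{lem:options}(ii).

Hence $w=0$, and the claim follows from \eqref{eq:flat} and Lemma~\ref{lem:flat}. At every $\alpha$-pair the members of $S$ thus win $y$ with frequency $0$. Their other means can be arbitrarily small, so $y$ is withheld from $S$. This contradicts Lemma~\ref{lem:jam} with $Z=\emptyset$.
\end{proof}

\section{Coalitions of Two Players}\label{sec:pairs}

The preceding proof uses a deviation by the whole market, which a designer might reasonably ignore. We now show that two players are enough.

\begin{theorem}[Impossibility for pairs]\label{thm:pairs}
If $L>N\ge4$ and every player owns an arm, then the market is $2$-vulnerable.
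\end{theorem}

With uniformly random rankings, every player owns an arm with probability at least $1-Ne^{-L/N}$. Together with Theorem~\ref{thm:ttc}(c), the theorem yields a dichotomy.

\begin{corollary}[Effect of a spare arm]
Fix a market with $N\ge4$ in which every player owns an arm, and fix a sufficiently small $\Delta$. If $L=N$, some protocol has $G_N=O(\log T)$ on all $\Delta$-separated instances. If $L>N$, every protocol has $G_2=\Omega(T)$ on some $\Delta$-separated instance.
\end{corollary}

\paragraph{Proof sketch.} We make $p_5,\dots,p_N$ content and aim to apply Lemma~\ref{lem:jam} to $p_3$ and $p_4$, whom we call the \emph{rivals}. We can no longer derive trade from efficiency, so we introduce the rivals one at a time. When both are content, all outsiders are tied down guarding, and the traders cannot be stopped (Lemmas~\ref{lem:pinned} and~\ref{lem:base}).

Next let one rival want a traded arm. The protocol might pay this rival a ransom, in the form of a share of that arm. We show that the ransom cannot shrink as the traders become flat (Lemma~\ref{lem:invariance}). Flat traders have almost nothing to spare, so the ransom is zero (Lemma~\ref{lem:ransom}). An unpaid rival can be bribed by a trader to step aside, which forces the protocol to allow the trade (Lemma~\ref{lem:bribe}). Applying the ransom argument once more handles the second rival.

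\medskip
Suppose for a contradiction that the market is not $2$-vulnerable, and form the limit rule with $k=2$. Since $L>N$, some player owns two arms, so Assumption~\ref{as:pattern} holds. We keep the labels of Section~\ref{sec:all}, and write $\bar\alpha$ for the arm of $\{a,a'\}$ other than $\alpha$. For $j\ge3$, fix an arm $h_j$ owned by $p_j$ and a type $\kappa_j$ with favorite $h_j$. Players $p_5,\dots,p_N$ have these types throughout, and we omit them from profiles. The indices $j,l$ always satisfy $\{j,l\}=\{3,4\}$.

\begin{lemma}[Pinned outsiders]\label{lem:pinned}
Let $|S|\le2$, and suppose the members of $S$ have distinct favorites. Let $Y$ be a set of $N-|S|$ arms that are withheld from $S$ and include no member's favorite. Then some member wins their favorite with frequency $1$.
\end{lemma}

\begin{proof}
Let the members attempt their favorites, except that in each round, with probability $q>0$, a random member attempts a random arm of $Y$ instead. By Lemma~\ref{lem:guard}, the outsiders cover $Y$ with frequency $1$, and this takes all of them. Each member thus wins their favorite with frequency at least $1-q$. If every member had a positive deficit, a small $q$ would contradict Lemma~\ref{lem:options}(ii).
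\end{proof}

\begin{lemma}[Content rivals]\label{lem:base}
The profile $(\kappa_3,\kappa_4)$ permits the $\alpha$-trade for both values of $\alpha$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:pinned} to the traders with $Y=\{h_3,\dots,h_N\}$, and then apply Lemma~\ref{lem:flat}.
\end{proof}

For $y\in\{\alpha,b\}$, a type $\mu_j$ is \emph{$y$-greedy} if $\mu_j(y)=1$, its second choice is $h_j$, and $\mu_j(h_j)<1/5$. The \emph{ransom} of such a rival is $g=u_j-\mu_j(h_j)$. By Lemma~\ref{lem:options}(iii), and because only $y$ is better than $h_j$,
\begin{equation}\label{eq:ransom}
0\le g\le f_{jy}.
\end{equation}

\begin{lemma}[The ransom cannot shrink]\label{lem:invariance}
Suppose $(\kappa_j,\mu_l)$ permits the $\alpha$-trade. Let the rivals have types $(\mu_j,\mu_l)$, where $\mu_j$ is $y$-greedy for some $y\in\{\alpha,b\}$. Consider an $\alpha$-pair at which trader $p_i$ has a positive deficit. Replacing $\mu_i$ by any type with the same favorite does not decrease $p_j$'s ransom.
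\end{lemma}

\begin{proof}
Let $\theta_0$ and $\theta_1$ be the old and new types of $p_i$, and let $x$ be their common favorite. Put $\theta_s=(1-s)\theta_0+s\theta_1$. For all but finitely many rational $s\in[0,1]$ this is a type with favorite $x$, and we consider only such $s$. Let $z(s)$, $D(s)$ and $g(s)$ denote $p_i$'s row of $f$, $p_i$'s deficit and $p_j$'s ransom when $p_i$ has type $\theta_s$.

We first bound the deficit from below. Along the segment, the gap between first and second choice is at least some $\gamma>0$. Type $\theta_0$ can mimic $\theta_s$, so $D(0)\le1-z_x(s)$. By \eqref{eq:deficit},
\[
D(s)\ge d:=\gamma D(0)>0 .
\]

For $r<s$, let $\ell=\theta_s\cdot(z(s)-z(r))$ be the loss of type $\theta_s$ from mimicking $\theta_r$. Neither type gains by mimicking the other, so
\begin{equation}\label{eq:mono}
0\le\ell\le(\theta_s-\theta_r)\cdot(z(s)-z(r))=(s-r)\big(\phi(s)-\phi(r)\big),
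\end{equation}
where $\phi(s)=(\theta_1-\theta_0)\cdot z(s)\in[-1,1]$. In particular, $\phi$ is nondecreasing. We claim that
\begin{equation}\label{eq:step}
g(r)\le g(s)\big(1+\ell/D(s)\big).
\end{equation}
If not, choose $w$ with $g(s)/g(r)<w<D(s)/(D(s)+\ell)$. Let $p_i$ have type $\theta_s$, and consider the following option of $\{p_i,p_j\}$. With probability $w$ they mimic $(\theta_r,\mu_j)$. Otherwise they mimic $(\theta_s,\kappa_j)$, in which case $p_i$ gets $x$ by hypothesis and $p_j$ gets $h_j$. The deficit of $p_i$ becomes $w(D(s)+\ell)<D(s)$, and the ransom becomes $wg(r)>g(s)$. Both gain, which contradicts Lemma~\ref{lem:options}(ii).

Now partition $[0,1]$ with mesh at most $\eta$. By \eqref{eq:mono}, the losses $\ell$ for consecutive points sum to at most $\eta(\phi(1)-\phi(0))\le2\eta$. Chaining \eqref{eq:step} gives $g(0)\le g(1)e^{2\eta/d}$. Let $\eta\to0$.
\end{proof}

\begin{lemma}[No ransom is paid]\label{lem:ransom}
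Suppose $(\kappa_j,\mu_l)$ permits the $\alpha$-trade, and let $\mu_j$ be $y$-greedy for some $y\in\{\alpha,b\}$. When the rivals have types $(\mu_j,\mu_l)$, we have $u_j=\mu_j(h_j)$ at every $\alpha$-pair.
\end{lemma}

\begin{proof}
Suppose the ransom is $g_0>0$ at some $\alpha$-pair, and take $\delta<g_0/4$. Let $p_i$ be the trader with favorite $y$. Let $p_{i'}$ be the other trader, with favorite $y'$.

By \eqref{eq:ransom}, $f_{iy}<1$, so $p_i$ has a positive deficit. Make $p_i$ $\delta$-flat. By Lemma~\ref{lem:invariance} the ransom is still at least $g_0$, so $f_{iy}\le1-g_0$. Then \eqref{eq:flat} gives $f_{iy'}\ge g_0-2\delta>0$, and so $p_{i'}$ has a positive deficit. Make $p_{i'}$ $\delta$-flat as well. Again the ransom is at least $g_0$, so $f_{jy}\ge g_0$. But \eqref{eq:flat} now holds for both traders, which leaves $f_{jy}\le4\delta<g_0$.
\end{proof}

\begin{lemma}[One greedy rival]\label{lem:bribe}
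If $\mu_j$ is $y$-greedy for some $y\in\{\alpha,b\}$, then $(\mu_j,\kappa_l)$ permits the $\alpha$-trade.
\end{lemma}

\begin{proof}
Let both traders be $\delta$-flat. We first find a trader $p_i$ and an option of $\{p_i,p_j\}$ in which $p_j$ wins $y$ with frequency at least $1/5$. We call this option the \emph{bribe}.

\emph{Case $y=\alpha$.} Take $i=2$, and consider the instance in which $p_2$'s type is replaced by one with favorite $\bar\alpha$. The traders now form an $\bar\alpha$-pair. By Lemmas~\ref{lem:base} and~\ref{lem:ransom} applied to $\bar\alpha$, both $\bar\alpha$ and $b$ are withheld from $\{p_j\}$. So are $h_l,h_5,\dots,h_N$. These are $N-1$ arms other than $\alpha$. By Lemma~\ref{lem:pinned}, $p_j$ wins $\alpha$ with frequency $1$ in this instance, which $\{p_2,p_j\}$ can mimic.

\emph{Case $y=b$.} Take $i=1$. Consider the instance in which $p_1$ has favorite $\bar\alpha$, and $p_j$ has mean $1$ for $b$, mean $1/2$ for $\alpha$, and means below $1/20$ elsewhere. All players except $p_2$ and $p_j$ are now content. The set $Y$ of their $N-2$ favorites is withheld from $\{p_j\}$ and from $\{p_2,p_j\}$.

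In this instance, let $p_j$ alone deviate, attempting each of $\alpha$ and $b$ with probability $(1-q)/2$ and a random arm of $Y$ otherwise. By Lemma~\ref{lem:guard}, the $N-1$ outsiders cover $Y$ with frequency $1$, and then they cover at most one of $\alpha$ and $b$. So $p_j$ wins one of these two arms with frequency at least $(1-q)/2$. Letting $q\to0$, we see that $u_j\ge1/4$ under compliance. Lemma~\ref{lem:pinned}, applied to $\{p_2,p_j\}$, gives $f_{jb}=1$ or $f_{2\alpha}=1$. In the second case $f_{j\alpha}=0$, so $1/4\le u_j\le f_{jb}+1/20$. Either way $f_{jb}\ge1/5$, and $\{p_1,p_j\}$ can mimic this instance.

Return to the original instance, where $u_j=\mu_j(h_j)<1/5$ by Lemmas~\ref{lem:base} and~\ref{lem:ransom}. Let $\{p_i,p_j\}$ use the bribe with probability $w>0$ and mimic $(\mu_i,\kappa_j)$ otherwise. Then $p_j$ earns at least $w/5+(1-w)\mu_j(h_j)>u_j$. By Lemma~\ref{lem:base}, $p_i$ earns at least $1-w$. Lemma~\ref{lem:options}(ii) forces $u_i\ge1-w$ for every $w>0$, so $p_i$ wins their favorite with frequency $1$. Lemma~\ref{lem:flat} completes the proof.
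\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pairs}]
Fix $\alpha$, an $\alpha$-pair and $y\in\{\alpha,b\}$. Let $\mu_3$ and $\mu_4$ both be $y$-greedy. By Lemma~\ref{lem:bribe}, both $(\kappa_3,\mu_4)$ and $(\mu_3,\kappa_4)$ permit the $\alpha$-trade. Lemma~\ref{lem:ransom} then gives $u_3=\mu_3(h_3)$ and $u_4=\mu_4(h_4)$. These means can be arbitrarily small, so $y$ is withheld from $\{p_3,p_4\}$. The arms of $Z=\{h_5,\dots,h_N\}$ are withheld too, because their owners are content. This contradicts Lemma~\ref{lem:jam}.
\end{proof}

No deviation in this proof abstains. Theorem~\ref{thm:pairs} therefore also holds when players must attempt an arm in every round, as in \citet{liu21}.

\section{Incentive Compatibility for a Single Player}\label{sec:single}

A lone deviator can also jam an arm, but cannot be anywhere else at the same time. We show that this makes every market safe against one deviator, so the coalition size in Theorem~\ref{thm:pairs} is the smallest possible.

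A \emph{rule} $\varphi$ maps the players' rankings to a matching of all players. Given the others' rankings, the \emph{menu} of $p_i$ is the set of arms that $p_i$ can obtain with some ranking. The rule is \emph{strategy-proof} if each player always receives their best arm in their menu. It is \emph{guardable} if the arms outside any menu of any player $p_i$ can be assigned to distinct players, each ranked above $p_i$ by the arm assigned to them.

\begin{theorem}[Rules that can be learned in equilibrium]\label{thm:single}
For any market and rule $\varphi$, the following are equivalent.
\begin{enumerate}
\item[(i)] The rule is strategy-proof and guardable.
\item[(ii)] There are protocols $(\Pi_T)$ such that, on every instance, $G_1=o(T)$ and the expected number of rounds whose matching differs from $\varphi(\mu)$ is $o(T)$.
\end{enumerate}
Suppose (i) holds and $\Delta$ is known, and let $M=N(nL+B)$ with $n,B$ as in \eqref{eq:param}. On $\Delta$-separated instances, the two quantities in (ii) can be made at most $2M/\Delta+3$ and $M/\Delta+1$, respectively.
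\end{theorem}

The proof is in Appendix~\ref{app:single}. Both the player-optimal stable rule \citep{gale62} and TTC satisfy (i) in every market. They are strategy-proof \citep{dubins81,roth82,abdul03}. To see that they are guardable, let $p_i$ rank first all the arms outside their menu, so that $p_i$ prefers each of these arms to the one they receive. Under the stable rule, each such arm is then matched to a player it ranks above $p_i$. Under TTC, each is removed while $p_i$ remains, and is the post of such a player.

In particular, $O(\log T)$ player-optimal stable regret is compatible with an $O(\log T)$ bound on the gain from any deviation by one player.

\section{Related Work}\label{sec:related}

Bandit learning in matching markets goes back to \citet{das05}, and \citet{liu20} introduced stable regret. Besides the work cited in the introduction, recent papers have weakened the coordination required of the players \citep{etesami24,chen26}. The incentive guarantees we know of in this literature concern one deviator. They cover centralized markets \citep{liu20}, arms with a common ranking \citep{liu21,sankararaman21}, and the final arm obtained by misreporting \citep{kong24}. \citet{lin25} studies bandit learning in housing markets, where arms have no rankings. We know of no earlier impossibility result for the matching bandit model that is independent of a regret benchmark.

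The closest negative results are those of \citet{boursier20}, for bandits in which all colliding players receive zero. They show that sublinear regret against the welfare-optimal assignment cannot be an approximate equilibrium when means are heterogeneous, or when players cannot tell a collision from a zero reward. Their proofs use mimicry and a player who hides an arm by occupying it, and their algorithms use grim triggers. We use versions of all three ideas. Their obstruction for heterogeneous means leads them to a different benchmark, whereas no change of benchmark avoids Theorem~\ref{thm:pairs}.

Classical impossibility theorems for assignment impose efficiency and fairness \citep{zhou90}. Ours imposes neither, and Theorem~\ref{thm:ttc}(a) shows that it fails when players know their own types. Randomized cheating by coalitions in deferred acceptance was studied by \citet{huang06}. Inequality \eqref{eq:mono} is the standard monotonicity property of truthful mechanisms \citep{rochet87}.

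Equilibria among learning algorithms were proposed by \citet{brafman04}. The two conditions in Theorem~\ref{thm:single} parallel the incentive and individual rationality conditions for belief-free equilibria \citep{horner09}. The additional difficulty here is that the deviator can obstruct the learning on which the punishment depends. Repeated matching with punishments, but without bandit feedback, is studied by \citet{celiu23}.

\section{Discussion}\label{sec:discussion}

\paragraph{What a platform provides.} Messages and shared randomness do not prevent collusion, so neither does a platform that only relays information and recommends actions. A platform that guarantees each player $O(\Delta^{-2}\log T)$ trials of each arm does prevent it. That platform need not see any rewards, and it can withdraw once the trials are over.

\paragraph{Scope of the impossibility.} Our notion of gain is evaluated instance by instance, and the deviation may depend on the instance. We do not treat Bayesian incentives, and we do not require a deviation to be immune to defection by its own members. The constant $c$ and the set $\mathcal I$ come from a compactness argument and are not explicit. The hard instances include players who value one arm far above the rest.

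\paragraph{Scope of the algorithms.} Our protocols use abstention, a known horizon and known arm rankings, and their logarithmic bounds use a known $\Delta$. Running them with $\Delta=1/\log T$ gives polylogarithmic bounds on each fixed instance for large $T$. Their punishments are permanent and may be costly to carry out. We have not optimized the dependence on $N$, $L$ or $\Delta$.

\paragraph{Conclusion and open questions.} The incentive problem identified by \citet{liu21} can be solved for one deviating player, but in general not for two. We leave two questions open.
\begin{enumerate}
\item \emph{The remaining markets.} Theorem~\ref{thm:all} covers almost all balanced markets, but uses large coalitions. Do pairs suffice there? More generally, which markets are vulnerable when some players own no arm?
\item \emph{Restricted rewards.} Can collusion be deterred when each player's means lie within a small factor of one another, or on average over a natural prior?
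\end{enumerate}

\appendix

\section{Proof of Theorem~\ref{thm:single}}\label{app:single}

\paragraph{Necessity.} Assume (ii). The protocols satisfy \eqref{eq:seq} with $k=1$, and their limit rule is $\varphi$. Strategy-proofness follows from parts (i) and (ii) of Lemma~\ref{lem:options}.

Fix $p_i$ and the others' types, and let $Y$ be the set of arms outside $p_i$'s menu. We may assume that $Y$ is nonempty. Every arm of $Y$ is withheld from $\{p_i\}$. Let $p_i$ attempt a uniformly random arm of $Y$ in each round. An attempt on $y$ succeeds unless a higher-ranked player attempts $y$. As in the proof of Lemma~\ref{lem:guard}, each $y\in Y$ is therefore attempted by a higher-ranked player with frequency $1$. So with positive probability there is a round in which this holds for all $y\in Y$ at once. The attempts in that round give the required assignment.

\paragraph{The protocol.} Assume (i). The protocol begins with $M$ \emph{slots}, each belonging to a player $p_i$ and an arm $x$. In every round of such a slot, the owner of $x$, if it is not $p_i$, attempts $x$ with probability $1-\Delta$ and otherwise abstains. All remaining players except $p_i$ abstain. The slot ends after the first round in which $x$ is not won by a player ranked above $p_i$.

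First there are $n$ slots for every player and arm, in which the player attempts the arm. Then each player has $B$ slots at a fixed arm to announce their empirical ranking. They attempt the arm to send $1$ and abstain to send $0$. A bit is read as $1$ if the sender wins in the last round of the slot. Whatever the others do, a compliant player receives a sample from each of their completed sampling slots, and their bits are read correctly.

After the slots, the players attempt the arms that $\varphi$ assigns for the announced rankings. If some $p_d$ is seen to win a different arm, the others permanently occupy the arms outside $p_d$'s menu, using the assignment given by guardability. Players not needed for this abstain.

\paragraph{Analysis.} Let $\mu$ be $\Delta$-separated. Under compliance each slot has expected length at most $1/\Delta$, and all rankings are correct with probability at least $1-1/T$. So at most $M/\Delta+1$ rounds differ from $\varphi(\mu)$ in expectation. Let $v$ be $p_d$'s mean for their arm in $\varphi(\mu)$. Then $U_d\ge Tv-M/\Delta-1$ under compliance.

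Now let $p_d$ deviate. By strategy-proofness, $v$ is $p_d$'s largest mean on their menu. By guardability, this menu contains every arm that $p_d$ owns. Call a round of a slot $(p_i,x)$ \emph{blocking} if $p_d$ attempts $x$ and is ranked above $p_i$ there. In such a round $p_d$'s conditional expected reward is at most $v$. Indeed, either $p_d$ owns $x$, or the owner is a third player and $p_d$ wins with probability $\Delta\le v$.

Any other round of a slot ends that slot with conditional probability at least $\Delta$. The expected number of such rounds is therefore at most $M/\Delta$. After the slots, provided the other players' rankings are correct, $p_d$ wins an arm outside their menu at most once. Hence $U_d\le Tv+M/\Delta+2$, and $G_1\le2M/\Delta+3$.

Finally, run the protocol with $\Delta=1/\log T$ for $T\ge3$. Every fixed instance is $\Delta$-separated for large $T$, and $M/\Delta=O(\log^4T)$. This proves (ii). \qed

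\section{Random Markets}\label{app:random}

We prove the second claim of Theorem~\ref{thm:all}. Let $N\ge8$, and let $W$ be the set of owners of the first $\lceil N/2\rceil$ arms. Then $\mathbb E|W|\ge(1-e^{-1/2})N>0.39N$. By the bounded differences inequality, $|W|\ge N/4$ with probability $1-e^{-\Omega(N)}$.

Condition on such a $W$. Each of the remaining arms, of which there are at least $\lfloor N/2\rfloor$, independently has both its first-ranked and its last-ranked player in $W$ with probability
\[
\frac{|W|(|W|-1)}{N(N-1)}\ge\frac1{32}.
\]
Any such arm satisfies Assumption~\ref{as:pattern}. The probability that there is none is at most $(31/32)^{\lfloor N/2\rfloor}$. \qed

\end{document}
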